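# Estimation Without the Graph in Markov Random Fields: The Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of global parameters of a bounded-degree Gaussian Markov field on $p$ vertices whose graph is unknown. Learning the graph takes order $\log p$ samples, and one may hope that a single number, such as the entropy per vertex, is cheaper. We determine when it is. A continuous, label-invariant parameter can be estimated from a bounded number of samples if and only if it is determined by the histogram of two-vertex marginals. For additive parameters there is a dichotomy: the sample complexity is either bounded or of order $\log p$. The entropy, the spectrum and the distribution of the couplings all fall in the second class. Finally, we prove that the minimax error for the entropy per vertex from $n$ samples is of order
$$\frac1{\sqrt{np}}+\frac1n+\min\Big\{1,\frac{\log p}{n}\Big\}^{3/2}$$
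for all $n$ and $p$, and that on forests the exponent $3/2$ becomes $2$. Both rates are attained in polynomial time.

**Index Terms.** Functional estimation, Markov random fields, Gaussian graphical models, entropy, Poisson smoothing.

## I. Introduction

### A. Global Parameters of Markov Random Fields

A Markov random field describes the conditional independences among $p$ random variables by a graph [1]. The recovery of this graph from samples has been studied since the work of Chow and Liu on trees [2]. When the degrees are bounded and the couplings are bounded away from zero, order $\log p$ samples are necessary and sufficient [3], [4], [5].

Often the graph is only a means to an end. One may want the entropy of the field, which measures how far the data can be compressed, or its spectrum, or the number and strengths of its interactions. None of these depends on the names of the vertices. The logarithmic lower bounds for graph recovery come from the cost of naming the neighbors of a vertex, so they say nothing about such quantities.

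There are good reasons to expect savings. The entropy of a discrete distribution [6] and the spectrum of a covariance matrix [7] can both be estimated with far fewer samples than the object itself. For a well-conditioned covariance $\Sigma$, the quantity $p^{-1}\operatorname{Tr}\Sigma^2$ needs only a number of samples independent of $p$ [7], [8]. This leads to the question considered here:

> Which parameters of a sparse Markov field can be estimated from $o(\log p)$ samples? In particular, is its entropy easier to estimate than its graph?

### B. Our Contribution

We answer this question for well-conditioned Gaussian fields of bounded degree. First, we characterize the parameters that can be estimated from a bounded number of samples (Theorem 1). Second, we show that every additive parameter either is a sum over vertices and pairs of vertices or needs order $\log p$ samples (Theorem 2). For the entropy and the number of edges, the logarithmic bound already holds on Gaussian and Ising forests of degree two (Corollary 1). Third, we find the minimax rate, with no logarithmic slack, for the entropy and every other smooth non-quadratic spectral statistic (Theorems 3 and 4).

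The lower bounds share one mechanism. The $n$ observations of a vertex form a point of $\mathbb R^n$, and under a random labeling the data reduce to an unordered cloud of $p$ such points. We show that dependence among $j$ vertices enters the law of this cloud with weight at most $p^{1-j/2}e^{O(n)}$. Single vertices and pairs can therefore be seen, whereas triples stay invisible until $n$ reaches order $\log p$.

### C. Broken Samples and Property Testing

Two other problems have a similar flavor. In the broken sample problem [9], [10], one observes correlated pairs with the pairing erased and tests them against independence. This is close to the special case of our setting in which the graph is a matching. We must instead compare two dependent models, each of which is easily distinguished from independence.

In the testing of bounded-degree graphs, one inspects the neighborhoods of a few random vertices. The parameters estimable in this way are those determined by neighborhood statistics [11]. Theorem 1 is a counterpart for access through samples of the field, which turn out to reveal much less.

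Section II fixes the notation and Section III lists the assumptions. The sample complexity bounds are stated in Section IV and the estimators in Section V. Section VI concludes, and Appendices A–C contain the proofs.

## II. Setup and Notation

### A. Gaussian Markov Fields

Fix an integer $d\ge2$. For $M>1$, let $\mathcal G_p(M)$ be the set of $p\times p$ covariance matrices $\Sigma$ with spectrum in $[1/M,M]$ whose precision matrix $J=\Sigma^{-1}$ has at most $d$ nonzero off-diagonal entries in each row. These entries are the *couplings*, and their positions are the edges of the graph.

The class $\mathcal G(M)=\bigcup_p\mathcal G_p(M)$ is closed under relabeling and direct sums. It contains all $1\times1$ and $2\times2$ principal submatrices of its members. We write $\Sigma^{\oplus N}$ for the direct sum of $N$ copies of $\Sigma$.

We observe independent samples $x^1,\dots,x^n\sim\mathcal N(0,\Sigma)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may depend on $d$, $M$ and the parameter being estimated. We put
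$$\tau=\min\{1,(\log p)/n\}.$$

### B. Pair Statistics

A *pair statistic* is a function of the form
$$T(\Sigma)=\frac1p\sum_iP(\Sigma_{ii})+\frac1p\sum_{i\ne j}\Sigma_{ij}\,Q(\Sigma_{ii},\Sigma_{jj},\Sigma_{ij}),$$
where $P$ and $Q$ are polynomials. The second sum runs over all pairs, adjacent or not. Pair statistics are thus the moments of the histograms of one- and two-vertex marginals. They are spanned by the countably many functions
$$\frac1p\sum_i\Sigma_{ii}^a\qquad\text{and}\qquad\frac1p\sum_{i,j}\Sigma_{ii}^a\Sigma_{jj}^b\Sigma_{ij}^k,\qquad a,b\ge0,\ k\ge1.\tag{1}$$

## III. Structural Assumptions

### A. Admissible Parameters

A *parameter* is a real function $F$ on $\bigcup_M\mathcal G(M)$. We regard it as a quantity per vertex and write $\Phi(\Sigma)=pF(\Sigma)$ for the total.

**[A1] Invariance.** $F$ is unchanged by relabeling the vertices, and $F(\Sigma^{\oplus N})=F(\Sigma)$.

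**[A2] Continuity.** For all $M$ and $\varepsilon>0$ there is $\delta>0$ such that, for all $p$ and $\Sigma,\Sigma'\in\mathcal G_p(M)$,
$$\|\Sigma-\Sigma'\|_F^2\le\delta p\quad\Longrightarrow\quad|F(\Sigma)-F(\Sigma')|\le\varepsilon.$$

**[A3] Additivity.** $\Phi(\Sigma\oplus\Sigma')=\Phi(\Sigma)+\Phi(\Sigma')$.

**[A4] Weak Edges.** On $\mathcal G_2(M)$, the function
$$\varphi(u,v,w)=\Phi\begin{pmatrix}u&w\\w&v\end{pmatrix}-\Phi(u)-\Phi(v)$$
satisfies $|\varphi(u,v,w)|\le Cw^2$.

The following examples satisfy all four assumptions.

- The *spectral statistics* $F_g=p^{-1}\operatorname{Tr}g(\Sigma)$, for $g\in C^4(0,\infty)$.
- The *entropy per vertex* $H=(2p)^{-1}\log\det(2\pi e\Sigma)$, which is a spectral statistic.
- The *coupling statistics* $p^{-1}\sum_{i<j}h(J_{ij})$, for continuous $h$ with $|h(t)|\le Ct^2$.

### B. Problem Formulation and Performance Measure

The sample complexity $n_F(\varepsilon,p,M)$ is the least $n$ for which some estimator satisfies
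$$\mathbb P_\Sigma\big[|\hat F-F(\Sigma)|\le\varepsilon\big]\ge2/3\qquad\text{for all }\Sigma\in\mathcal G_p(M).$$
The minimax error is
$$R_F(n,p)=\inf_{\hat F}\sup_{\Sigma\in\mathcal G_p(M)}\big(\mathbb E_\Sigma(\hat F-F(\Sigma))^2\big)^{1/2}.$$
We write $R_F^{\rm forest}(n,p)$ when the supremum is restricted to models whose graph has no cycles.

## IV. Sample Complexity Bounds

### A. The Main Results

**Theorem 1 (Estimation from a Bounded Number of Samples).** *Under [A1]–[A2], the following are equivalent.*

1. *$\sup_pn_F(\varepsilon,p,M)<\infty$ for all $\varepsilon>0$ and $M>1$.*
2. *For every $M$ and all sequences $B_k,B_k'\in\mathcal G(M)$ such that $T(B_k)-T(B_k')\to0$ for every pair statistic $T$, we have $F(B_k)-F(B_k')\to0$.*

*Proof.* See Appendix B. ∎

For additive parameters, no growth rate between constant and logarithmic is possible.

**Theorem 2 (Dichotomy).** *Assume [A1]–[A4] and fix $M>1$.*

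*(a) If every $\Sigma\in\mathcal G(M)$ satisfies*
$$\Phi(\Sigma)=\sum_i\Phi(\Sigma_{ii})+\sum_{i<j}\varphi(\Sigma_{ii},\Sigma_{jj},\Sigma_{ij}),\tag{2}$$
*then $\sup_pn_F(\varepsilon,p,M)<\infty$ for every $\varepsilon>0$.*

*(b) Otherwise, there is $\varepsilon_0>0$ such that for every $0<\varepsilon\le\varepsilon_0$ and all large $p$,*
$$\frac{\log p}{3\log M}-C\ \le\ n_F(\varepsilon,p,M)\ \le\ C_\varepsilon\log p.$$

*Proof.* See Appendix B. ∎

One finite counterexample to (2) therefore certifies the logarithmic lower bound. Take the path on three vertices,
$$A_\rho=\begin{pmatrix}1&\rho&\rho^2\\\rho&1&\rho\\\rho^2&\rho&1\end{pmatrix}.\tag{3}$$
For the entropy, the two sides of (2) differ by $-\frac12\log(1-\rho^4)$, so (b) applies for every $M$. For a coupling statistic they differ by $h(-\rho^2/(1-\rho^4))$. Flipping the sign of an endpoint changes the sign of this argument. Hence (b) applies to every $h\not\equiv0$ once $M$ is large enough.

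The same example shows that neither unknown variances nor Gaussianity is responsible for the barrier.

**Corollary 1 (Gaussian and Ising Forests).** *Let $0<\rho\le1/4$, $p\ge12$ and $N=\lfloor p/12\rfloor$. There are two Gaussian forest models on $p$ vertices, with unit variances, degrees at most two and edge correlations in $\{\rho,\rho^2\}$, such that:*

- *they have $2N$ and $3N$ edges, and their total entropies differ by at least $N\rho^4/2$;*
- *after a uniformly random labeling, the laws of $n\le(\log p)/(24\rho^2)$ samples are within total variation distance $612\,p^{-1/4}$.*

*The same holds for two Ising forest models with no external field.*

*Proof.* See Appendix B. ∎

We next quantify the error for all sample sizes.

**Theorem 3 (Lower Bounds on the Error).** *Suppose that $g\in C^4(0,\infty)$ does not agree on $[1/M,M]$ with a polynomial of degree at most two. For all $n\ge1$ and $p\ge2$,*
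$$R_{F_g}(n,p)\ge c\Big(\frac1{\sqrt{np}}+\frac1n+\tau^{3/2}\Big),\qquad R^{\rm forest}_H(n,p)\ge c\Big(\frac1{\sqrt{np}}+\frac1n+\tau^{2}\Big).$$

*Proof.* See Appendix B. ∎

Theorem 4 below matches both bounds. For small $\varepsilon$, the number of samples needed to estimate the entropy with root mean square error $\varepsilon$ is therefore of order
$$\frac{\log p}{\varepsilon^{2/3}}+\frac1\varepsilon+\frac1{p\varepsilon^2}.$$
On forests the first term becomes $\varepsilon^{-1/2}\log p$.

### B. Related Works

Cai, Liang and Zhou [12] found the optimal rate for the Gaussian entropy when $p\le n$ and no structure is assumed. In our normalization it is $1/\sqrt{np}$. Fan, Rigollet and Wang [13] treated quadratic and $\ell_r$ functionals of sparse correlation matrices. Kong and Valiant [7] estimate the $k$-th spectral moment, without sparsity, from order $p^{1-2/k}$ samples. This is bounded for $k=2$ and unbounded for $k=3$. Theorem 3 shows that the transition between these two moments persists even at degree two.

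For sparse graphs with $p\gg n$, substituting an estimate of the precision matrix such as that of [14] gives error $\sqrt\tau$. A first-order bias correction improves this to $\tau+1/\sqrt{np}$. We know of no earlier lower bound on the sample complexity of the entropy per vertex that grows with $p$ in this class.

Soloveychik and Tarokh [15] estimate couplings from a bounded number of samples through the trace of the sample covariance. They assume known degrees, a unit diagonal of $J$, and couplings that are constant on spatial regions. The normalized trace is the simplest pair statistic, and Lemma 1 below extends their averaging over vertices to all pair statistics.

Our comparison argument uses Lindeberg's replacement scheme together with Poisson smoothing, in the manner of Le Cam's operator method [16]. Matching low moments to hide a symmetric property is also the principle behind [6], [17]. Here the matched objects are the one- and two-vertex marginals of dependent blocks.

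## V. Parameter Estimation

### A. Pair Statistics and a Pilot Estimate

**Lemma 1.** *Every function in (1) has an unbiased estimator whose sample size and variance are bounded on $\mathcal G(M)$, independently of $p$.*

**Lemma 2.** *Let $\Sigma\in\mathcal G_p(M)$, let $S_0$ be a symmetric matrix, and put $\delta=\max_{i,j}|(S_0-\Sigma)_{ij}|$. From $S_0$ one can compute, in polynomial time for fixed $d$, a symmetric matrix $\hat J$ with at most $d+1$ nonzero entries per row such that $\|\hat J-J\|\le C\delta$.*

*Proof.* See Appendix C for both lemmas. ∎

### B. The Second-Order Estimator and Its Accuracy

Let $G(A)=\operatorname{Tr}g(A)$. We expand $G$ around a pilot estimate and estimate the first two terms without bias, following the classical approach to integral functionals of a density [18].

**Algorithm 1.**

1. Split the data into three batches of size $\lfloor n/3\rfloor$, with sample covariances $S_0,S_1,S_2$.
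2. Compute $\hat J$ from $S_0$ by Lemma 2. Clip its eigenvalues to $[1/M,M]$ and call the inverse $\hat\Sigma$.
3. Output
$$\hat F=\frac1p\Big(G(\hat\Sigma)+DG(\hat\Sigma)[S_1-\hat\Sigma]+\tfrac12D^2G(\hat\Sigma)[S_1-\hat\Sigma,\,S_2-\hat\Sigma]\Big).\tag{4}$$

On forests we use a fourth batch to refit the pilot on the edges that were detected, as described in Appendix C.

**Theorem 4 (Accuracy of the Second-Order Estimator).** *For every $g\in C^4(0,\infty)$, $n\ge1$ and $p\ge2$,*
$$R_{F_g}(n,p)\le C\Big(\frac1{\sqrt{np}}+\frac1n+\tau^{3/2}\Big),\qquad R^{\rm forest}_H(n,p)\le C\Big(\frac1{\sqrt{np}}+\frac1n+\tau^{2}\Big).$$

*Proof.* See Appendix C. ∎

The two exponents have a simple meaning. Edges weaker than $\sqrt\tau$ cannot be located, but (4) captures their total quadratic effect. The first effect that it misses comes from triangles of weak edges or, in a forest, from paths of two weak edges. By Theorem 3, no correction of higher order can improve the rate.

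## VI. Conclusion

A bounded number of samples from a sparse Gaussian field suffices for exactly those continuous invariant parameters that are determined by pair statistics. Every other additive parameter costs order $\log p$ samples, as the graph does. For the entropy we have also found the minimax error for all $n$ and $p$.

Our constants depend on $d$ and $M$, and we have not determined the rates when these grow with $p$. For Ising models we have proved only the lower bound of Corollary 1.

## Appendix A. Comparison of Shuffled Samples

### A. Poisson Smoothing

Let $(\mathcal X,\nu)$ be a probability space. Norms and inner products of functions on $\mathcal X^j$ are taken in $L^2(\nu^j)$. For a function $\Psi$ of finite point configurations, put $\nabla_x\Psi(\eta)=\Psi(\eta+\delta_x)-\Psi(\eta)$.

**Lemma 3 (Fock Space Identity, Theorem 1.1 of [19]).** *Let $\Pi$ be a Poisson process of intensity $\lambda\nu$, let $\Psi$ be bounded and measurable, and define the symmetric functions $\Gamma_j(x_1,\dots,x_j)=\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_j}\Psi(\Pi)$. Then*
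$$\mathbb E\,\Psi(\Pi)^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\|\Gamma_j\|^2.$$

**Lemma 4 (Comparison).** *Let $X,X'$ be random vectors in $\mathcal X^m$ whose marginals on each $S\subset[m]$ have densities $f_S,f'_S$ with respect to $\nu^{|S|}$. Suppose that $\sum_if_i=\sum_if_i'$, and that $\|f_S\|^2,\|f'_S\|^2\le\Lambda^{|S|}$ whenever $|S|\ge3$. Put*
$$\kappa=\Big\|\sum_{i\ne j}(f_{ij}-f'_{ij})\Big\|,$$
*where $f_{ij}$ is the density of $(X_i,X_j)$.*

*Form a list from the coordinates of $N$ independent copies of $X$ and from $K\ge1$ independent draws from $\nu$, and shuffle it uniformly. Call its law $\mathsf P$, and define $\mathsf P'$ from $X'$ in the same way. Then*
$$\operatorname{TV}(\mathsf P,\mathsf P')\le\frac{3N\kappa}{K}+12N\Big(\frac{m^2\Lambda}{K}\Big)^{3/2}.\tag{5}$$

*Proof.* Let $\lambda=K/2$ and $y=m\sqrt{\Lambda/\lambda}$. We may assume $y\le1$, since otherwise (5) is trivial.

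Take a test $\psi:\mathcal X^{Nm+K}\to[0,1]$. Both laws are exchangeable, so we may assume that $\psi$ is symmetric. For a configuration $\eta$ with at most $Nm+K$ points, let $\Psi(\eta)$ be the mean of $\psi$ after $\eta$ is completed to $Nm+K$ points by independent draws from $\nu$. For larger configurations put $\Psi=0$.

Let $Z$ and $Z'$ be the configurations formed by the $N$ copies of $X$ and of $X'$. Let $\Pi$ be an independent Poisson process of intensity $\lambda\nu$. Then
$$\mathbb E\Psi(Z+\Pi)-\mathbb E\Psi(Z'+\Pi)=\mathbb P\big[|\Pi|\le K\big]\,(\mathbb E_{\mathsf P}\psi-\mathbb E_{\mathsf P'}\psi).\tag{6}$$
The probability on the right is at least $1/2$ by Markov's inequality.

Replace the copies of $X$ by copies of $X'$ one at a time. At each step, condition on the other $N-1$ blocks and absorb them into $\Psi$, which still takes values in $[0,1]$. Adding a point $x$ is the operator $1+\nabla_x$, so
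$$\Psi\Big(\Pi+\sum_{i=1}^m\delta_{X_i}\Big)=\sum_{S\subset[m]}\Big(\prod_{i\in S}\nabla_{X_i}\Big)\Psi(\Pi).$$
One replacement therefore changes the conditional expectation by $\sum_S\langle\Gamma_{|S|},f_S-f'_S\rangle$. By Lemma 3, $\|\Gamma_j\|\le\sqrt{j!}\,\lambda^{-j/2}$.

The terms with $|S|\le1$ cancel. Those with $|S|=2$ sum to at most $\frac12\|\Gamma_2\|\kappa\le\sqrt2\,\kappa/K$ in absolute value. The remaining terms contribute at most
$$2\sum_{j\ge3}\binom mj\sqrt{j!}\,(\Lambda/\lambda)^{j/2}\le2\sum_{j\ge3}\frac{y^j}{\sqrt{j!}}\le2y^3.$$
Summing over the $N$ steps and using (6) gives $\operatorname{TV}\le2N(\sqrt2\,\kappa/K+2y^3)$, which implies (5). ∎

### B. Block Models

Let $B,B'\in\mathcal G_m(M)$ have the same multiset of variances, let $s\in[1/M,M]$, and put
$$\Sigma=B^{\oplus N}\oplus sI_K,\qquad\Sigma'=B'^{\oplus N}\oplus sI_K.\tag{7}$$
We apply Lemma 4 with $\mathcal X=\mathbb R^n$ and $\nu=\mathcal N(0,sI_n)$, where $X_i$ collects the $n$ observations of vertex $i$ of a block. Then $\mathsf P$ and $\mathsf P'$ are the laws of the data under uniformly random relabelings of $\Sigma$ and $\Sigma'$. We use two bounds on $\Lambda$.

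**(i)** If $s=M$, we may take $\Lambda=M^n$. Indeed, $B_S\preceq MI$, so the density of one sample is at most $(M^{|S|}/\det B_S)^{1/2}\le M^{|S|}$. Moreover, $\|f_S\|^2\le\sup f_S$.

**(ii)** If both blocks have the form $s(I+Y)$ with $\|Y\|\le a\le1/2$, we may take $\Lambda=e^{a^2n}$. Indeed, diagonalizing $Y_S$ gives $\|f_S\|^2=\det(I-Y_S^2)^{-n/2}\le(1-a^2)^{-n|S|/2}$.

For $p\ge2m$, the *balanced* choice is $N=\lfloor p/(2m)\rfloor$ and $K=p-Nm$. It gives $N\ge p/(4m)$ and
$$\operatorname{TV}(\mathsf P,\mathsf P')\le\frac{3\kappa}m+17m^2\sqrt{\Lambda^3/p}.\tag{8}$$

A label-invariant parameter takes a single value on the models in each mixture. Suppose that these two values differ by $\Delta$ and that $\operatorname{TV}<1/3$. The test that chooses the value nearer to $\hat F$ then errs with probability greater than $1/3$ on some model. Consequently,
$$n_F(\varepsilon,p,M)>n\quad\text{for }\varepsilon<\Delta/2,\qquad\text{and}\qquad R_F(n,p)\ge\Delta/4.\tag{9}$$

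## Appendix B. Sample Complexity Bounds

### A. Proof of Theorem 1

**Condition 2 implies condition 1.** Enumerate the functions (1) as $T_1,T_2,\dots$. Given $\varepsilon$ and $M$, there is $L$ such that, on $\mathcal G(M)$,
$$\max_{l\le L}|T_l(\Sigma)-T_l(\Sigma')|\le2/L\quad\Longrightarrow\quad|F(\Sigma)-F(\Sigma')|\le\varepsilon.$$
Otherwise, counterexamples for $L=1,2,\dots$ would contradict condition 2.

By Lemma 1 and Chebyshev's inequality, a bounded number of samples estimates all of $T_1,\dots,T_L$ with error less than $1/L$, with probability at least $2/3$. Output $F(\Sigma')$ for any $\Sigma'\in\mathcal G_p(M)$ whose statistics are within $1/L$ of the estimates.

**Condition 1 implies condition 2.** Suppose that condition 2 fails. Along a subsequence, $|F(B_k)-F(B_k')|\ge6\varepsilon$ for some $\varepsilon>0$. By replication we may assume that $B_k$ and $B_k'$ have the same size $m=m_k$. We suppress the index $k$.

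*Step 1: equalizing the variances.* The differences between the moments of the two empirical distributions of variances tend to zero. These distributions live on a fixed compact interval, so their Wasserstein distance tends to zero as well. After sorting the diagonals, $\sum_i|B_{ii}-B'_{ii}|=o(m)$.

Replace $B'$ by $\Theta B'\Theta$, where $\Theta$ is diagonal with $\Theta_{ii}=(B_{ii}/B'_{ii})^{1/2}$. The graph is unchanged, and both models now lie in $\mathcal G(M^3)$ and have the same diagonal. Since $\|\Theta-I\|_F^2=o(m)$, [A2] shows that $F(B')$ changes by $o(1)$.

The pair statistics also change by $o(1)$. This is clear for the first family in (1). A member of the second family has the form $m^{-1}\alpha^\top W\beta$, where $W$ is a fixed entrywise power of the original $B'$ and has bounded operator norm. The rescaling changes the bounded vectors $\alpha,\beta$ by $o(\sqrt m)$ in Euclidean norm.

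*Step 2: the pair term.* Fix any $n$ and take $s=M^3$. We claim that $\kappa/m\to0$.

Let $f_{u,v,w}$ be the density, with respect to $\nu^2$, of $n$ observations of a pair with variances $u,v$ and covariance $w$. Let $f_u$ be the corresponding one-vertex density. The map $(u,v,w)\mapsto f_{u,v,w}\in L^2(\nu^2)$ is smooth wherever the $2\times2$ covariance has spectrum in $(0,2s)$. This region contains the compact convex set $\mathcal G_2(M^3)$. Taylor's formula in $w$ gives
$$f_{u,v,w}=f_u\otimes f_v+w\sum_{l=1}^na_l(u)\otimes a_l(v)+w^2r(u,v,w),$$
where $a_l(u)(x)=x_lf_u(x)/u$, and where $a_l$ and $r$ are continuous $L^2$-valued functions.

The terms $f_u\otimes f_v$ cancel in $\kappa$, because the diagonals agree. Approximate $a_l$ and $r$ uniformly within $\eta\le1$ by polynomials with coefficients in $L^2$. For any vectors $\alpha_i,\beta_j\in L^2(\nu)$,
$$\Big\|\sum_{i\ne j}B_{ij}\,\alpha_i\otimes\beta_j\Big\|\le M^3\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}\Big(\sum_j\|\beta_j\|^2\Big)^{1/2},\qquad\sum_{i\ne j}B_{ij}^2\le M^6m,$$
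and likewise for $B'$. The approximation therefore changes $\kappa/m$ by at most $C_n\eta$.

After the approximation, the difference defining $\kappa/m$ is a finite combination of fixed vectors of $L^2(\nu^2)$. Its coefficients are differences of pair statistics, so it tends to zero. As $\eta$ is arbitrary, the claim follows.

*Step 3: replication.* Use (7) with $K=\delta Nm$, where $1/\delta$ is an integer dividing $N$. The squared Frobenius distance between $\Sigma$ and $B^{\oplus(1+\delta)N}$ is at most $M^6\delta p$. By [A1]–[A2], we can fix $\delta$, independently of $n$, $k$ and $N$, so that $|F(\Sigma)-F(B)|\le\varepsilon$ and $|F(\Sigma')-F(B')|\le\varepsilon$.

Choose $k$ so large that $|F(B)-F(B')|\ge5\varepsilon$ and $3\kappa/(\delta m)<1/4$. Then let $N\to\infty$, so that the last term of (5) vanishes. Now (9) applies with $\Delta\ge3\varepsilon$ and gives $\sup_pn_F(\varepsilon,p,M^3)>n$. Since $n$ was arbitrary, condition 1 fails. ∎

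### B. Proof of Theorem 2

**Part (a).** By Lemma 1, it suffices to approximate $F$ uniformly on $\mathcal G(M)$ by pair statistics.

Given $\gamma>0$, choose a polynomial $q$ within $\gamma$ of $1/t$ on $[1/M,M]$. Then $\|\Sigma-q(J)\|\le\gamma$, and $q(J)$ has at most $L=(d+1)^{\deg q}$ nonzero entries in each row. Hence, for every $i$ and $\eta>0$,
$$\sum_j\min\{\Sigma_{ij}^2,\eta^2\}\le L\eta^2+\gamma^2.$$

Take $\eta=\gamma/\sqrt L$, and let $\chi(w)\in[0,1]$ be continuous, zero for $|w|\le\eta/2$ and one for $|w|\ge\eta$. By [A4], replacing $\varphi$ by $\varphi\chi$ in (2) changes $F$ by at most $C\gamma^2$.

By [A2], the functions $\Phi(u)$ and $\varphi\chi/w^2$ are continuous on their compact domains. Replace them by polynomials within $\gamma$. Since $\sum_j\Sigma_{ij}^2\le M^2$, this changes the value by at most $(1+M^2)\gamma$, and the result is a pair statistic.

**Part (b), lower bound.** Let $A\in\mathcal G_r(M)$ violate (2). Necessarily $r\ge3$. Define
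$$B=A\oplus\operatorname{diag}(A)^{\oplus(r-2)},\qquad B'=\bigoplus_{i<j}\begin{pmatrix}A_{ii}&A_{ij}\\A_{ij}&A_{jj}\end{pmatrix}.\tag{10}$$
Both have size $m=r(r-1)$, and both contain $r-1$ copies of each variance $A_{ii}$. They also have the same multiset of correlated pairs. In the decomposition
$$\sum_{i\ne j}f_{ij}=\sum_{i\ne j}f_i\otimes f_j+\sum_{i\ne j}(f_{ij}-f_i\otimes f_j),\tag{11}$$
the first sum depends only on the variances and the second only on the correlated pairs. Thus $\kappa=0$.

By [A3], $\gamma=\Phi(B)-\Phi(B')$ is exactly the difference between the two sides of (2) for $A$, so $\gamma\ne0$. Use the balanced construction with $s=M$. The values of $F$ differ by at least $|\gamma|/(4m)$, while (8) gives
$$\operatorname{TV}\le17m^2\sqrt{M^{3n}/p}.$$
This is below $1/3$ when $n\le\log p/(3\log M)-C$, and (9) applies.

**Part (b), upper bound.** By (13) in Appendix C, $\|\hat\Sigma-\Sigma\|\le C\sqrt\tau$ with probability at least $2/3$. Let $\Sigma^*$ be a member of $\mathcal G_p(M)$ nearest to $\hat\Sigma$ in operator norm. On that event $\|\Sigma^*-\Sigma\|_F^2\le C\tau p$. By [A2], $F(\Sigma^*)$ is accurate to $\varepsilon$ once $n\ge C_\varepsilon\log p$. ∎

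### C. Proof of Corollary 1

Apply (10) to the path (3), and use the balanced construction with $s=1$ and $m=6$. The block $B$ has two edges and $B'$ has three. Since $\det A_\rho=(1-\rho^2)^2$, their entropies differ by $-\frac12\log(1-\rho^4)\ge\rho^4/2$. Bound (ii) holds with $a=2\rho$, so $\Lambda^3=e^{12\rho^2n}\le\sqrt p$. As $\kappa=0$, (8) gives the claim.

For Ising models, use the same graphs and edge correlations, with $\nu$ uniform on $\{\pm1\}^n$. The endpoints of the path again have correlation $\rho^2$, and a pair marginal is determined by its correlation. Thus $\kappa=0$. By Parseval's identity, $\|f_S\|^2$ and $\|f_S'\|^2$ are at most $(1+\rho^2)^{3n}$, so the same $\Lambda$ is admissible. The entropy gap per block is the mutual information of a pair with correlation $\rho^2$. It is at least $\rho^4/2$ by Pinsker's inequality. ∎

### D. Proof of Theorem 3

We obtain each term separately. Each of $g',g'',g'''$ is nonzero somewhere in $(1/M,M)$. Below, $c_0$ is a small constant, chosen so that all models lie in $\mathcal G(M)$ and the leading Taylor terms dominate.

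**The term $1/\sqrt{np}$.** Take $s$ with $g'(s)\ne0$, and compare $sI$ with $s(1+c_0/\sqrt{np})I$. The Kullback–Leibler divergence between the laws of the data is $O(c_0^2)$, while the values of $F_g$ differ by at least $c/\sqrt{np}$.

For bounded $p$ this term dominates the others up to a constant. We may therefore assume from now on that $p$ is large.

**The term $1/n$.** Take $s$ with $g''(s)\ne0$, and let
$$B=s\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad B'=sI_2,\qquad\rho^2=c_0/n.$$
There are no sets with $|S|\ge3$, so the last term of (8) is absent. Also $\kappa=2((1-\rho^2)^{-n}-1)^{1/2}=O(\sqrt{c_0})$. The balanced construction gives the gap
$$\frac Np\,|g(s+s\rho)+g(s-s\rho)-2g(s)|\ge c/n.$$

**The term $\tau^{3/2}$.** Take $s$ with $g'''(s)\ne0$ and put $\rho^2=c_0\tau$. For $\sigma\in\{\pm1\}^3$, define the triangle
$$A^\sigma=s\begin{pmatrix}1&\sigma_1\rho&\sigma_2\rho\\\sigma_1\rho&1&\sigma_3\rho\\\sigma_2\rho&\sigma_3\rho&1\end{pmatrix}.$$
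Let $B$ be the direct sum of the four triangles with $\sigma_1\sigma_2\sigma_3=1$, and let $B'$ be the direct sum of the other four. Each contains six pairs of correlation $\rho$ and six of correlation $-\rho$. Hence $\kappa=0$ by (11).

Bound (ii) holds with $a=2\rho$, so $\Lambda^3\le p^{12c_0}$. For $c_0\le1/24$, (8) gives $\operatorname{TV}\le Cp^{-1/4}$.

The triangles of $B$ have eigenvalues $s(1+2\rho),s(1-\rho),s(1-\rho)$. Those of $B'$ have the same eigenvalues with $\rho$ replaced by $-\rho$. By Taylor's formula,
$$\operatorname{Tr}g(B)-\operatorname{Tr}g(B')=8g'''(s)s^3\rho^3+O(\rho^4).$$
Thus (9) gives $R_{F_g}\ge c\tau^{3/2}$.

**Forests.** The first two constructions are forests. Corollary 1 with $\rho^2=c_0\tau$ supplies the term $\tau^2$. ∎

## Appendix C. Parameter Estimation

### A. Proof of Lemma 1

For the first family in (1), the statistic $p^{-1}\sum_i\prod_{l\le a}(x_i^l)^2$ is unbiased and has bounded second moment. For the second family, use $k+a+b$ samples and set
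$$U_i=\prod_{l\le k}x_i^l\prod_{k<l\le k+a}(x_i^l)^2,\qquad V_j=\prod_{l\le k}x_j^l\prod_{k+a<l\le k+a+b}(x_j^l)^2.$$
Then $\mathbb EU_iV_j=\Sigma_{ii}^a\Sigma_{jj}^b\Sigma_{ij}^k$, so $p^{-1}(\sum_iU_i)(\sum_jV_j)$ is unbiased.

Separating the first sample shows that the matrix $(\mathbb EU_iU_j)$ is the entrywise product of $\Sigma$ with a positive semidefinite matrix $W$ whose diagonal is bounded. By Schur's inequality, its norm is at most $\|\Sigma\|\max_iW_{ii}$. Hence $\mathbb E(\sum_iU_i)^2\le Cp$.

The sum $\sum_iU_i$ is a Gaussian polynomial of bounded degree, so hypercontractivity gives $\mathbb E(\sum_iU_i)^4\le Cp^2$. The same holds for $V$, and the Cauchy–Schwarz inequality completes the proof. ∎

### B. Proof of Lemma 2

We use a sparse variant of the estimator of [14]. Put $L=M\sqrt{d+1}$. For each $i$, minimize $\|S_0w-e_i\|_\infty$ over vectors $w$ with at most $d+1$ nonzero entries and $\|w\|_1\le L$. This takes one linear program for each support.

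The column $Je_i$ is feasible and has value at most $L\delta$. The minimizer $w$ therefore satisfies $\|\Sigma w-e_i\|_\infty\le2L\delta$. The vector $z=w-Je_i$ has at most $2d+2$ nonzero entries, so
$$\|z\|_2^2/M\le z^\top\Sigma z\le2L\delta\|z\|_1\le2L\delta\sqrt{2d+2}\,\|z\|_2.$$
Thus every entry of $J$ is estimated within $C\delta$.

Symmetrize by keeping, for each pair $(i,j)$, the one of the two estimates with smaller modulus. The result $\hat J$ has at most $d+1$ nonzero entries per row. The symmetric matrix $\hat J-J$ has at most $2d+2$ nonzero entries per row, each of size at most $C\delta$, which bounds its norm. ∎

### C. Proof of Theorem 4: General Graphs

For $n<4$ a constant estimator suffices, so let $n\ge4$. Bernstein's inequality and a union bound give
$$\mathbb P[\delta\ge t]\le2p^2e^{-cnt^2},\qquad0<t\le1.\tag{12}$$
By Weyl's inequality, clipping moves $\hat J$ by at most $\|\hat J-J\|$. Therefore $\|\hat\Sigma-\Sigma\|\le C\min\{1,\delta\}$, and integrating (12) gives
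$$\mathbb E\|\hat\Sigma-\Sigma\|^6\le C\tau^3.\tag{13}$$

*Derivatives.* Modify $g$ outside $[1/(2M),2M]$ so that it is a compactly supported $C^4$ function on $\mathbb R$. Then $g(x)=\int\hat g(t)e^{itx}dt$ with $\int(1+|t|^3)|\hat g(t)|dt<\infty$. By Duhamel's formula, the $k$-th derivative of $e^{itA}$ is $(it)^k$ times an average of products of the $k$ directions, interlaced with unitary matrices. For symmetric $A,E,E'$ it follows that
$$|DG(A)[E]|\le C\sqrt p\,\|E\|_F,\qquad|D^2G(A)[E,E']|\le C\|E\|_F\|E'\|_F,\qquad|D^3G(A)[E,E,E]|\le Cp\|E\|^3.$$

*Bias.* Given $\hat\Sigma$, the mean of (4) is the second-order Taylor polynomial of $G/p$ at $\hat\Sigma$, evaluated at $\Sigma$. The conditional bias is at most $C\|\hat\Sigma-\Sigma\|^3$. By (13), its mean square is at most $C\tau^3$.

*Variance.* Put $E_k=S_k-\Sigma$ for $k=1,2$. For a fixed symmetric matrix $W$,
$$\operatorname{Var}\operatorname{Tr}(WE_k)=\frac{2\operatorname{Tr}(W\Sigma W\Sigma)}{\lfloor n/3\rfloor}\le\frac{C\|W\|_F^2}n.$$
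Given $\hat\Sigma$, the random part of $p\hat F$ consists of terms linear in $E_1$ or $E_2$ and the term $\frac12D^2G(\hat\Sigma)[E_1,E_2]$. The linear terms have variance at most $Cp/n$, because $\|\Sigma-\hat\Sigma\|_F^2\le Cp$. Conditioning on $E_2$ shows that the last term has variance at most $(C/n)\,\mathbb E\|E_2\|_F^2\le Cp^2/n^2$. Hence
$$\operatorname{Var}(\hat F\mid\hat\Sigma)\le C\Big(\frac1{np}+\frac1{n^2}\Big).\tag{14}$$
Together with the bias bound, this proves the first claim. ∎

### D. Proof of Theorem 4: Forests

Use four equal batches, with sample covariances $S_0,S_0',S_1,S_2$. Put $t^2=C_1\log(np)/n$ for a large constant $C_1$. If $t$ exceeds a small constant, then the claimed rate is bounded below by a constant and a constant estimator suffices. We therefore assume that $t$ is small.

Let $\mathcal E$ be the event that $S_0$ and $S_0'$ are both within $t$ of $\Sigma$ entrywise. By (12), $\mathbb P[\mathcal E^c]\le4/n^2$.

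*The refitted pilot.* On $\mathcal E$, Lemma 2 gives $\|\hat J-J\|\le C_2t$. Call a pair $i\ne j$ *detected* if $|\hat J_{ij}|>C_2t$. On $\mathcal E$, every detected pair is an edge, and every undetected edge has $|J_{ij}|\le2C_2t$.

Let $V_i$ consist of $i$ and its detected neighbors. For $j\in V_i$ with $j\ge i$, let $\tilde J_{ij}=\tilde J_{ji}$ be the $(i,j)$ entry of the inverse of the submatrix $(S_0')_{V_i}$. Set all other entries to zero. If $\tilde J$ is undefined, or its spectrum leaves $[1/(2M),2M]$, replace it by $I$.

We use (4) with the pilot $\tilde\Sigma=\tilde J^{-1}$. The variance bound (14) is unchanged. The conditional bias is always bounded, so $\mathcal E^c$ contributes $O(n^{-2})$ to its mean square.

*Error of the pilot on $\mathcal E$.* For $V=V_i$, the Schur complement formula gives
$$(\Sigma_V)^{-1}=J_V-J_{V,V^c}(J_{V^c})^{-1}J_{V^c,V}.$$
The set $V$ is connected in the forest, so each component of the graph on $V^c$ is joined to $V$ by at most one edge. The subtracted matrix is therefore diagonal. Its $(i,i)$ entry is $O(t^2)$, because all edges from $i$ to $V^c$ are undetected.

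Thus the entries computed from $V_i$ have error at most $C(t^2+\delta_i)$, where $\delta_i\le t$ is the largest error of $S_0'$ on $V_i\times V_i$. In particular, the replacement by $I$ does not occur on $\mathcal E$. Since $V_i$ has bounded size and is independent of $S_0'$, we also have $\mathbb E\delta_i^2\le C/n$.

Write $W=\tilde J-J=W_{\rm in}+W_{\rm out}$, where $W_{\rm out}$ consists of the entries on undetected edges. We have shown that
$$\|W_{\rm in}\|+\|W_{\rm out}\|\le Ct\ \text{ on }\mathcal E,\qquad\mathbb E\big[\|W_{\rm in}\|_F^2\mathbf 1_{\mathcal E}\big]\le Cp\,(t^4+1/n).\tag{15}$$

*Cancellation of the cubic term.* Put $Y=\tilde J\Sigma-I=W\Sigma$. On $\mathcal E$, we have $\|\Sigma-\tilde\Sigma\|\le Ct$, and the conditional bias equals
$$\frac1{2p}\Big(\operatorname{Tr}Y-\tfrac12\operatorname{Tr}Y^2-\log\det(I+Y)\Big)=-\frac1{6p}\operatorname{Tr}\big[(W\tilde\Sigma)^3\big]+O(t^4).$$

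Contracting the detected edges leaves a forest. Color it properly with $\pm1$, and let $\Theta$ be the diagonal matrix of the resulting signs on the original vertices. The matrix $\tilde\Sigma$ is block diagonal over the components of the detected graph. Hence $\Theta\tilde\Sigma\Theta=\tilde\Sigma$ and $\Theta W_{\rm out}\Theta=-W_{\rm out}$, which forces
$$\operatorname{Tr}\big[(W_{\rm out}\tilde\Sigma)^3\big]=0.$$

Every other term in the expansion of $\operatorname{Tr}[(W\tilde\Sigma)^3]$ contains $W_{\rm in}$ and is at most $Ct^2\sqrt p\,\|W_{\rm in}\|_F$ in absolute value. By (15), the mean square of the conditional bias is at most
$$C\big(t^8+t^4/n+n^{-2}\big)\le C'\big(t^8+n^{-2}\big).$$
Finally, $t^4\le C(\tau^2+1/n)$. Together with (14), this proves the second claim. ∎
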